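# Entropy-Constrained Scalar Quantization: Minimizing Squared Error Plus Entropy in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a source take $n$ real values with given probabilities. In its usual Lagrangian form, entropy-constrained scalar quantization asks for a quantizer that minimizes the distortion plus a given multiple of the output entropy. This is a minimum weight path problem in a complete directed acyclic graph. Unlike the graph for fixed-rate quantization, this graph need not have a Monge property, and the best previous bound that we know of is $O(n^2)$. We give an exact deterministic algorithm for squared error that runs in $O(n\log^3 n)$ time on a real RAM with logarithms. A randomized version runs in $O(n\log^5 n)$ expected time for every Bregman divergence with a quadratic variance function, including the Kullback–Leibler and Itakura–Saito divergences. For absolute error, in contrast, a truly subquadratic algorithm would give one for $(\min,+)$-convolution. We also give applications to quantization with side constraints, to the deterministic information bottleneck with a binary target, and to clustering on the line.

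## 1. INTRODUCTION

Let $x_1<\cdots<x_n$ be real points with positive probabilities $p_1,\dots,p_n$, and let $d$ be a distortion measure. A *quantizer* $Q$ is a partition of the points into *cells*, together with a reproduction value $y_C$ for each cell $C$. If $M_C$ is the probability of $C$, the distortion and the entropy of $Q$ are

$$D(Q)=\sum_C\sum_{x_t\in C}p_t\,d(x_t,y_C),\qquad H(Q)=-\sum_C M_C\ln M_C .$$

Given $\lambda>0$, the *cost* of $Q$ is $D(Q)+\lambda H(Q)$. A quantizer of minimum cost is called *optimal*. For all the measures considered here, some optimal quantizer has cells that are intervals (Lemma 1). Our problem is to find such a quantizer. This is the standard formulation of quantizer design when the output is entropy coded [6, 14].

A partition into intervals is a path in a complete directed acyclic graph (DAG) whose edges are the possible cells. In *fixed-rate* quantization there is no entropy term, and the number of cells is a given integer $k$. The edge weights then have the concave Monge property. Wu [19] used this property to get an $O(nk)$ time algorithm. Aggarwal, Schieber, and Tokuyama [2] improved the bound for large $k$, and Schieber [17] obtained $n2^{O(\sqrt{\log k\log\log n})}$ for $k=\Omega(\log n)$. Recently, Chi and Lian [5] reached $O(n\log n)$, which answers the question left open in [2, 17].

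These algorithms do not apply once the entropy is charged. The distortion is a concave Monge weight, the entropy is a convex Monge weight, and their sum is in general neither. The classical iterative methods [6, 10] may stop at a local optimum. Muresan and Effros [14] find a global optimum in $O(n^2)$ time by examining every edge, and we know of no better worst-case bound. Zheng and Dumitrescu [20] accelerate related designs on instances that have a partial Monge property. Eppstein [9] treats mixed convex and concave weights that depend on a single difference, whereas ours depend on two. The stochastic quantizers of [4] pose a different problem, which we do not consider.

We work on a real RAM in which arithmetic operations, comparisons, and logarithms take unit time, as is also needed for the $O(n^2)$ bound. Our main result makes no assumption on the source.

THEOREM 1. *For $d(x,y)=(x-y)^2$ and any $\lambda>0$, an optimal quantizer can be computed deterministically in $O(n\log^3 n)$ time.*

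The method extends to other measures. Let $f$ satisfy $f''>0$ on an open interval that contains all the points. The *Bregman divergence* of $f$ is

$$d(x,y)=f(x)-f(y)-f'(y)(x-y),$$

and its *variance function* is $V=1/f''$. We call $V$ *quadratic* if it is a polynomial of degree at most two (cf. Morris [13]). Examples are squared error ($V=1/2$), the generalized Kullback–Leibler divergence ($V=y$), the binary Kullback–Leibler divergence ($V=y(1-y)$), and the Itakura–Saito divergence ($V=y^2$).

THEOREM 2. *Let $d$ be a Bregman divergence with a given quadratic variance function, and suppose that $f$ can be evaluated in constant time. For any $\lambda>0$, an optimal quantizer can be computed by a Las Vegas algorithm in $O(n\log^5 n)$ expected time.*

In fixed-rate quantization, absolute error admits the same time bound as squared error [5]. The next theorem indicates that the entropy term separates the two.

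THEOREM 3. *Let $d(x,y)=|x-y|$ and $\lambda=1$. Suppose that, for some $\varepsilon>0$, an optimal quantizer with interval cells can be computed in $O(n^{2-\varepsilon}\,\mathrm{poly}(b))$ time for inputs consisting of $b$-bit rationals. Then, for some $\varepsilon'>0$, the $(\min,+)$-convolution of two sequences of $N$ integers in $[-U,U]$ can be computed in $O(N^{2-\varepsilon'}\,\mathrm{polylog}\,U)$ time in the same model.*

The algorithms rest on a substitute for the Monge property. Consider squared error, and let $\rho=\sqrt{\lambda/2}$. Cells of width at most $2\rho$ obey the convex Monge inequality. A wider cell has an end at distance more than $\rho$ from its centroid. We show that when two cells are extended together at such an end, the difference of their weights first falls and then rises. We partition the edges into blocks, of total side length $O(n\log^2 n)$, in each of which one of these properties holds throughout. We then search each block in time nearly linear in its side length.

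Section 2 proves the properties of the graph, and Section 3 gives the algorithms. Section 4 proves Theorem 3. Section 5 describes four applications.

## 2. PROPERTIES OF THE QUANTIZATION GRAPH

The first lemma is well known (see [6, 12]). It applies both to Bregman divergences and to absolute error.

LEMMA 1. *Suppose that $d(x,y)-d(x,y')$ is monotone in $x$ for all $y,y'$. For every quantizer there is one with no greater cost and no more cells, all of whose cells are intervals.*

*Proof.* Reassign each point $x$ to a cell $C$ that minimizes $d(x,y_C)-\lambda\ln M_C$, breaking ties by a fixed order of the cells. Each new cell is determined by an intersection of half-lines, so it is an interval. The cost, evaluated with the old numbers $-\ln M_C$, does not increase. By Gibbs' inequality, replacing these numbers by those of the new cells does not increase it either. ∎

Until the end of Section 3, $d$ is a Bregman divergence with quadratic $V$. The best reproduction value of a cell is its centroid $\mu$, and a cell of mass $M$ then has distortion $\sum p_tf(x_t)-Mf(\mu)$ [3]. The terms $p_tf(x_t)$ have the same total in every quantizer, so we drop them.

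A *cluster* is a pair $(M,\mu)$ consisting of a positive mass and a centroid. Its weight is

$$\varphi(M,\mu)=-Mf(\mu)-\lambda M\ln M .$$

Let $P_j=p_1+\cdots+p_j$, and let $\mu(i,j)$ be the centroid of $x_{i+1},\dots,x_j$. Note that $\mu(i,j)$ is increasing in each argument. Let $G$ be the complete DAG on the vertices $0,\dots,n$ with weights

$$w(i,j)=\varphi\bigl(P_j-P_i,\ \mu(i,j)\bigr),\qquad i<j.$$

Prefix sums give each weight in constant time. By Lemma 1, a minimum weight path from $0$ to $n$ gives an optimal quantizer.

We compare weights by adding mass continuously. *Pouring* mass $s$ at a point $z$ turns the cluster $(M,\mu)$ into $(M+s,\ (M\mu+sz)/(M+s))$. For a cluster $(M,\mu)$, define

$$\ell(x)=d(x,\mu)-\lambda\ln M .$$

While mass is poured at $z$ we have $d\mu/ds=(z-\mu)/M$. Since $\partial d(x,\mu)/\partial\mu=(\mu-x)/V(\mu)$, we get

$$\frac{d\varphi}{ds}=\ell(z)-f(z)-\lambda, \tag{1}$$

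$$\frac{d\ell(x)}{ds}=-\frac{(x-\mu)(z-\mu)+\lambda V(\mu)}{M\,V(\mu)} . \tag{2}$$

Start with the cell of an edge $(i,j)$, where $0<i<j<n$. Pour mass $s$ at $x_i$ and mass $t$ at $x_{j+1}$, and let $(M,\mu)$ be the result. By (1) and (2),

$$\begin{aligned}&w(i-1,j+1)+w(i,j)-w(i-1,j)-w(i,j+1)\\&\qquad=\int_0^{p_i}\!\!\int_0^{p_{j+1}}\frac{(x_{j+1}-\mu)(\mu-x_i)-\lambda V(\mu)}{M\,V(\mu)}\,dt\,ds .\end{aligned} \tag{3}$$

The concave Monge property says that the left side is always nonnegative. The convex Monge property says that it is always nonpositive. For $\lambda>0$ both signs can occur.

DEFINITION 1. A pair of points $a<b$ is *wide* if the function

$$g(y)=(b-y)(y-a)-\lambda V(y)$$

is positive somewhere on $[a,b]$. Otherwise the pair is *narrow*.

Since $g$ has degree at most two, this can be tested in constant time. A pair that encloses a wide pair is wide. The next lemma is immediate from (3).

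LEMMA 2. *If $(x_i,x_{j+1})$ is narrow, then*

$$w(i-1,j+1)+w(i,j)\le w(i-1,j)+w(i,j+1).$$

Let $h(y)=y^2+\lambda V(y)$, so that $g(y)=(a+b)y-ab-h(y)$. If $h$ is not convex, then it is concave, because its degree is at most two. In that case $g$ is convex and is negative at $a$ and $b$. All pairs are then narrow, and the algorithm will need only Lemma 2. For the rest of this section we assume that $h$ is convex.

DEFINITION 2. Let $T_y(z)=h(y)+h'(y)(z-y)$ be the tangent of $h$ at $y$. A point $z$ is *far from* $y$ if $z^2>T_y(z)$.

For squared error, $z$ is far from $y$ when $|z-y|>\sqrt{\lambda/2}$, and $(a,b)$ is wide when $b-a>2\sqrt{\lambda/2}$.

LEMMA 3.

1. *Suppose that $z$ is far from $y$. If $z'\le z<y\le y'$, or if $y'\le y<z\le z'$, then $z'$ is far from $y'$.*
2. *If $(a,b)$ is wide, there is an $m$ with $a<m<b$ such that both $a$ and $b$ are far from $m$.*

*Proof.* For the first part, the two cases are symmetric, so let $z'\le z<y\le y'$. By convexity, the affine function $T_y-T_{y'}$ is nonnegative at $y$ and has nonpositive slope. Thus $T_{y'}(z)\le T_y(z)<z^2$. The convex function $u^2-T_{y'}(u)$ is therefore positive at $u=z$. It equals $-\lambda V(y')<0$ at $u=y'$, and hence it is positive at $u=z'$.

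For the second part, let $m$ maximize $g$ on $[a,b]$. Since $g$ is negative at both ends, $m$ is an interior point, $g(m)>0$, and $g'(m)=0$. The line $(a+b)y-ab$ is thus parallel to $T_m$ and strictly above it. Its values at $a$ and $b$ are $a^2$ and $b^2$. ∎

DEFINITION 3. A sequence $e_0,\dots,e_r$ is a *valley* if $e_j<\max(e_i,e_k)$ whenever $i<j<k$.

A valley remains a valley when we reverse it, take a subsequence, or add a constant. The next lemma is the main structural fact.

LEMMA 4. *Let $m>z_1>\cdots>z_r$, where $z_1$ is far from $m$. Take two clusters of different masses. For $t=1,\dots,r$ in turn, pour a mass $q_t>0$ at $z_t$ into each of them. Suppose that both centroids are at least $m$ at the end. Let $e_t$ be the weight of the heavier cluster minus the weight of the lighter one after $t$ steps. Then $e_0,\dots,e_r$ is a valley.*

*The same holds if $m<z_1<\cdots<z_r$, the point $z_1$ is far from $m$, and both final centroids are at most $m$.*

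*Proof.* The second statement follows from the first by reflecting the line.

Pour into both clusters at unit speed. At time $s$, let $(M,\mu)$ and $(M',\mu')$ be the clusters, where $M<M'$, and let $z$ be the point at which we are pouring. Pouring below $m$ decreases $M(\mu-m)$ and $M'(\mu'-m)$. Both quantities are nonnegative at the end, so $\mu,\mu'\ge m$ throughout. By Lemma 3, $z$ is far from every $y\ge m$ in the domain of $f$.

By (1), the difference of the two weights has right derivative

$$\psi(s)=d(z,\mu')-d(z,\mu)-\lambda\ln(M'/M).$$

The function $d(z,\cdot)$ is increasing to the right of $z$. Hence $\psi\ge0$ implies $\mu'>\mu$. We establish two further facts.

(a) *If $\psi\ge0$ at the end of a step, then passing to the next point increases $\psi$.* Indeed, $d(z,\mu')-d(z,\mu)$ is affine in $z$ with slope $f'(\mu)-f'(\mu')<0$, and $z$ decreases.

(b) *Within a step, including at its ends, $\psi=0$ implies $\psi'>0$.* If $\psi=0$, there is a number $K>0$ with

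$$M=Ke^{d(z,\mu)/\lambda},\qquad M'=Ke^{d(z,\mu')/\lambda}.$$

Substituting in (2) gives $\psi'=(B(\mu)-B(\mu'))/K$, where

$$B(y)=\left(\frac{(y-z)^2}{V(y)}+\lambda\right)e^{-d(z,y)/\lambda}.$$

Put $u=y-z$, and write $V,V'$ for the values at $y$. Differentiating,

$$\begin{aligned}e^{d(z,y)/\lambda}B'(y)&=\frac{2u}{V}-\frac{u^2V'}{V^2}-\left(\frac{u^2}{V}+\lambda\right)\frac{u}{\lambda V}\\&=\frac{u}{\lambda V^2}\bigl(\lambda V-\lambda V'u-u^2\bigr)\\&=\frac{u}{\lambda V^2}\bigl(T_y(z)-z^2\bigr).\end{aligned}$$

This is negative for $y\ge m$, because $u>0$ and $z$ is far from $y$. Since $\mu'>\mu\ge m$, we obtain $\psi'>0$.

By (b), $\psi$ is positive immediately after a zero, and it cannot descend to zero from positive values within a step. By (a), it cannot do so between steps. Thus, once $\psi$ is nonnegative, it is positive at all later times. The difference of the weights is therefore strictly decreasing up to some time and strictly increasing afterwards, where either part may be empty. Its values at the ends of the steps form a valley. ∎

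## 3. THE ALGORITHM

Let $F(j)$ be the minimum weight of a path from $0$ to $j$. Then $F(0)=0$ and

$$F(j)=\min_{i<j}\ \bigl(F(i)+w(i,j)\bigr).$$

A *block* is a set of edges $I\times J$, where $I=[i_0,i_1]$ and $J=[j_0,j_1]$ are intervals of vertices with $i_1<j_0$. Its *size* is $|I|+|J|$. To *search* the block is to find, for each $j\in J$, an $i\in I$ that minimizes $F(i)+w(i,j)$. Our search procedures work for arbitrary real numbers $F(i)$.

We first partition the edges into blocks, and then show how to search them.

### 3.1. The Partition

A block with $|I|=1$ or $|J|=1$ is *trivial*. Any other block has an *outer pair* $(x_{i_0+1},x_{j_1})$ and an *inner pair* $(x_{i_1},x_{j_0+1})$. The smallest and the largest centroids of its edges are

$$\mu^-=\mu(i_0,j_0),\qquad \mu^+=\mu(i_1,j_1).$$

DEFINITION 4. A nontrivial block has the first of the following types whose condition it satisfies, if there is one.

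- *Type N:* The outer pair is narrow.
- *Type L:* $x_{i_1}<\mu^-$, and $x_{i_1}$ is far from $\mu^-$.
- *Type R:* $x_{j_0+1}>\mu^+$, and $x_{j_0+1}$ is far from $\mu^+$.

The type can be determined in constant time. Types L and R occur only when $h$ is convex.

LEMMA 5. *In $O(n\log^2n)$ time, the edges of $G$ can be partitioned into blocks of total size $O(n\log^2 n)$, each of which is trivial or has a type.*

*Proof.* Let $\bar n$ be the smallest power of two greater than $n$. We build a quadtree on $[0,\bar n-1]^2$, ignoring vertices above $n$ and discarding squares that contain no edge. A square on the main diagonal is split into four. Any other square is a block. We keep it if it is trivial or has a type, and split it otherwise.

The children of a square have twice its side length in total. It therefore suffices to show that the split squares have total side length $O(n\log^2n)$.

A split square off the diagonal has a wide outer pair. Call it *mixed* if its inner pair is narrow, and *broad* otherwise.

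Consider two squares $I\times J$ and $I'\times J'$ of the same side $s$, with $I'$ to the left of $I$ and $J'$ to the right of $J$. The inner pair of the second encloses the outer pair of the first, so they are not both mixed. Thus each antidiagonal of the grid of side $s$ contains at most one mixed square, and there are at most $2\bar n/s$ mixed squares of this side. There are at most $\bar n/s$ diagonal squares of this side. Over all levels, the diagonal and mixed squares have total side length $O(n\log n)$.

Call a broad square *maximal* if its parent is diagonal or mixed. The maximal broad squares also have total side length $O(n\log n)$, and every broad square lies in one of them.

Fix a maximal broad square of side $s$. Let $m$ be the point given by Lemma 3(2) for its inner pair. Every nontrivial subsquare has an inner pair that encloses this pair. By Lemma 3(1), the subsquare satisfies the condition of type L if $\mu^-\ge m$, and that of type R if $\mu^+\le m$. It is therefore split only if

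$$\mu^-<m<\mu^+ .$$

Since $\mu(i,j)$ is increasing in both arguments, two subsquares with this property cannot be placed so that one is to the right of the other in both coordinates. At each level there is thus at most one on each diagonal of the grid, and their total side length is at most $2s$. Over all levels the total is $O(s\log n)$. Summing over the maximal broad squares proves the lemma. ∎

DEFINITION 5. A matrix $A$ is a *valley matrix* if, for all rows $r'<r$, the sequence $A[r,\cdot]-A[r',\cdot]$ is a valley.

This property is inherited by submatrices. It is preserved when constants are added to rows or to columns.

PROPOSITION 6. *Consider the numbers $F(i)+w(i,j)$ in a block.*

1. *For type N, they form a convex Monge matrix.*
2. *For type R, they form a valley matrix whose rows are the vertices of $I$ in decreasing order and whose columns are the vertices of $J$.*
3. *For type L, they form a valley matrix whose rows are the vertices of $J$ in increasing order and whose columns are the vertices of $I$.*

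*Proof.* In a block of type N, all pairs $(x_i,x_{j+1})$ with $i_0<i\le i_1$ and $j_0\le j<j_1$ are narrow. Apply Lemma 2.

For type R, let $i<i'$. Apply Lemma 4 with $m=\mu^+$ to the cells of $(i,j_0)$ and $(i',j_0)$, pouring the masses of $x_{j_0+1},\dots,x_{j_1}$. It shows that $w(i,\cdot)-w(i',\cdot)$ is a valley.

For type L, let $j<j'$. Apply Lemma 4 with $m=\mu^-$ to the cells of $(i_1,j)$ and $(i_1,j')$, pouring the masses of $x_{i_1},\dots,x_{i_0+1}$. It shows that $w(\cdot,j')-w(\cdot,j)$ is a valley. ∎

A trivial block is searched by a scan, and a block of type N by the matrix searching algorithm of [1]. Both take linear time. For type R we need the column minima of a valley matrix, and for type L we need its row minima. The positions of these minima need not be monotone.

### 3.2. Searching a Valley Matrix

In this subsection $A$ is a valley matrix with $N$ rows and columns in total. Each entry is available in constant time.

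LEMMA 7. *All column minima of $A$ can be found deterministically in $O(N\log N)$ time.*

*Proof.* We insert the rows in order. For each column we maintain an *owner*, which is an inserted row that attains the current minimum. Initially the first row owns all the columns. When row $r$ is inserted, it becomes the owner of

$$W=\{c:\ A[r,c]<A[r',c]\text{ for all }r'<r\}.$$

The negative terms of a valley are consecutive. Hence $W$ is an intersection of intervals, and is an interval.

Given a column $c$ and its owner $r'$, we can locate $c$ relative to $W$ in constant time. Let $e=A[r,\cdot]-A[r',\cdot]$. If $e_c<0$, then $c\in W$. Otherwise there are two cases.

*Case 1.* The column $c$ is the last one, or $e_c\le e_{c+1}$. All later terms of the valley $e$ are then at least $e_c\ge0$, so $W$ lies to the left of $c$.

*Case 2.* We have $e_c>e_{c+1}$. All earlier terms then exceed $e_c$, so $W$ lies to the right of $c$.

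One binary search thus finds a member of $W$ or shows that $W$ is empty. Given a member, two more binary searches find the ends of $W$.

Store the columns at the nodes of a fixed balanced search tree. Each node has one label for itself and one for its whole subtree. To assign $W$ to $r$, write $r$ in the $O(\log N)$ labels of the nodes and subtrees that make up $W$. The owner of a column is the largest of its own label and the subtree labels on its path from the root. A search from the root therefore obtains each owner that it needs in constant time. An insertion takes $O(\log N)$ time, and a final traversal reports all owners. ∎

For the row minima we combine Lemma 7 with random sampling, in the manner of Clarkson and Shor [7].

LEMMA 8. *All row minima of $A$ can be found by a Las Vegas algorithm in $O(N\log^3N)$ expected time.*

*Proof.* Suppose first that we are given a threshold $b_r$ for each row $r$, and that $K$ entries satisfy $A[r,c]<b_r$. We show how to list them in $O((N+K)\log^2N)$ time.

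Apply Lemma 7 to the matrix $A[r,c]-b_r$, and discard the columns whose minimum is nonnegative. If there is only one row, report the remaining entries. Otherwise split the rows into two halves, and recurse on each half with the remaining columns.

The calls at a given depth have disjoint sets of rows. Every column passed to a call has a negative entry in the rows of the parent call. The calls at any positive depth therefore have at most $2K$ columns in total. There are $O(\log N)$ depths, which gives the bound.

Now choose a random permutation of the columns. Let $C_t$ consist of the first $2^t$ columns of the permutation, or of all columns if there are fewer. The row minima over $C_0$ are immediate. Given the row minima over $C_t$, use them as thresholds in the submatrix with columns $C_{t+1}$, taken in their original order. The listed entries determine the row minima over $C_{t+1}$.

Fix a row and a position of the permutation beyond $2^t$. By symmetry, the entry at this position is strictly smaller than all the entries in $C_t$ with probability at most $1/(2^t+1)$. The expected number of listed entries is hence at most one per row. Each of the $O(\log N)$ rounds takes $O(N\log^2N)$ expected time. ∎

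### 3.3. A Deterministic Search for Squared Error

For squared error we can replace Lemma 8 by a sweep of the kind used for Voronoi diagrams [11]. We use the fact that Lemma 4 holds for arbitrary clusters, and not only for cells of the source.

Let $f(y)=y^2$. Fix a block of type L, and let $m=\mu^-$. For $i\in I$, put

$$E_i=\sum_{t=i_0+1}^{i}p_t(m-x_t).$$

These numbers are nonnegative and strictly increasing. For $j\in J$ and a real $y\ge0$, define

$$M_i=P_j-P_i,\qquad u_i=\frac{y+E_i}{M_i},\qquad c_i(j,y)=F(i)+\varphi(M_i,\ m+u_i).$$

Pouring mass $p_i$ at $x_i$ turns the cluster $(M_i,m+u_i)$ into $(M_{i-1},m+u_{i-1})$. For

$$y_j=(P_j-P_{i_0})\bigl(\mu(i_0,j)-m\bigr)\ge0,$$

these clusters are the actual cells, and so $c_i(j,y_j)=F(i)+w(i,j)$. For every $y\ge0$ their centroids are at least $m$. Lemma 4 therefore shows that, for $j<j'$ and all $y,y'\ge0$,

$$\text{the sequence }\ i\mapsto c_i(j',y')-c_i(j,y)\ \text{ is a valley.} \tag{4}$$

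For $i<i'$ we have $M_i>M_{i'}$ and $0\le u_i<u_{i'}$. Treating $P_j$ as a real variable, we get

$$\frac{\partial(c_i-c_{i'})}{\partial y}=2(u_{i'}-u_i)>0,\qquad \frac{\partial(c_i-c_{i'})}{\partial P_j}=u_i^2-u_{i'}^2-\lambda\ln\frac{M_i}{M_{i'}}<0. \tag{5}$$

Moreover, $c_i-c_{i'}$ is a quadratic in $y$ with positive leading coefficient. Define

$$\beta_{ii'}(j)=\min\{y\ge0:\ c_i(j,y)\ge c_{i'}(j,y)\}.$$

Then $c_i<c_{i'}$ for $0\le y<\beta_{ii'}(j)$, and $c_i\ge c_{i'}$ for $y\ge\beta_{ii'}(j)$. Each value $\beta$ is zero or a root of a quadratic. Two such values can be compared, by squaring, with a constant number of arithmetic operations.

DEFINITION 6. A triple $i<i'<i''$ is *redundant at $j$* if $\beta_{ii'}(j)\ge\beta_{i'i''}(j)$.

For a redundant triple, $c_{i'}(j,y)\ge\min(c_i(j,y),c_{i''}(j,y))$ for all $y\ge0$.

LEMMA 9. *If a triple is redundant at $j'$, it is redundant at every $j<j'$ in $J$.*

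*Proof.* Let $y'=\beta_{i'i''}(j')$. If $y'=0$, the second inequality in (5) gives $\beta_{i'i''}(j)=0$, and we are done.

Otherwise $0<y'\le\beta_{ii'}(j')$. At $(j',y')$ we then have $c_i\le c_{i'}=c_{i''}$. Suppose that the triple is not redundant at $j$, and let $y=\beta_{ii'}(j)<\beta_{i'i''}(j)$. At $(j,y)$ we have $c_{i'}\le c_i$ and $c_{i'}<c_{i''}$. The sequence in (4) is thus at least as large at $i'$ as at both $i$ and $i''$, a contradiction. ∎

LEMMA 10. *For squared error, a block of type L and size $N$ can be searched deterministically in $O(N\log N)$ time.*

*Proof.* We keep an ordered list of vertices, initially all of $I$, in a balanced search tree with links between neighbors. Each interior vertex forms a triple with its two neighbors. Its *key* is the largest $j\in J$ at which this triple is redundant, or $-\infty$ if there is none. By Lemma 9, a key can be found by binary search. The keys are kept in a priority queue.

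For $j=j_1,j_1-1,\dots,j_0$ we perform two steps.

*Step 1.* While some key is at least $j$, delete its vertex from the list and recompute the keys of its neighbors.

*Step 2.* Find the first vertex $i$ of the list whose successor $i'$ satisfies $\beta_{ii'}(j)>y_j$, and report $i$. If there is no such vertex, report the last one.

By Lemma 9, the triple of a deleted vertex is redundant at $j$ and at all smaller indices. A deletion therefore does not change the minimum over the list in any remaining query.

After Step 1, the values $\beta_{ii'}(j)$ of consecutive pairs increase strictly along the list. Step 2 can thus be done by one search in the tree. The values $c_i(j,y_j)$ are nonincreasing up to the reported vertex and increasing after it, so this vertex attains the minimum.

There are fewer than $N$ deletions, and $O(N)$ keys are computed. Each operation takes $O(\log N)$ time. ∎

### 3.4. Time Complexity

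*Proof of Theorems 1 and 2.* Construct the partition of Lemma 5, and group its blocks by the vertex $i_1$. Set $F(0)=0$, and set all other values to $\infty$. For $v=0,\dots,n-1$, search each block with $i_1=v$. Use the results to lower the values $F(j)$ for $j\in J$, recording the predecessors.

Every edge that enters a vertex $v$ lies in a block with $i_1<v$. By induction, $F(0),\dots,F(v)$ are therefore correct before the blocks with $i_1=v$ are searched. At the end, the predecessors give a minimum weight path from $0$ to $n$.

For squared error, each block takes $O(\log n)$ time per unit of size, by [1] and Lemmas 7 and 10. For the other divergences we use Lemma 8 in place of Lemma 10, and each block takes $O(\log^3n)$ expected time per unit of size. The total size is $O(n\log^2n)$. This gives the bounds $O(n\log^3n)$ and $O(n\log^5n)$. ∎

## 4. A LOWER BOUND FOR ABSOLUTE ERROR

Let $a_0,\dots,a_N$, $b_0,\dots,b_N$, and $c_0,\dots,c_{2N}$ be integers in $[-U,U]$. Cygan et al. [8] proved the following. If one can decide whether $a_i+b_j\le c_{i+j}$ for all $i,j$ in $O(N^{2-\varepsilon}\,\mathrm{polylog}\,U)$ time, then $(\min,+)$-convolution can be computed in $O(N^{2-\varepsilon'}\,\mathrm{polylog}\,U)$ time for some $\varepsilon'>0$. After negating $a$ and $b$, Theorem 3 therefore follows from the next lemma.

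LEMMA 11. *With $O(N)$ arithmetic operations one can construct a source with $4N+4$ points, given by rationals of $O(\log(2NU))$ bits, with the following property. For absolute error and $\lambda=1$, every optimal quantizer with interval cells has three cells, and its two boundaries identify a pair $(i,j)$ that minimizes $a_i+b_j+c_{i+j}$.*

*Proof.* We use masses that sum to $3$, and take the cost to be the total distortion plus $-\sum_C M_C\ln M_C$. Normalizing the masses divides this cost by $3$ and adds a constant. Let

$$\delta=\frac{10^{-8}}{UN^3},\qquad \eta=N\delta\le10^{-8},\qquad \gamma=\frac{\delta^2}{8U}.$$

The source has four *heavy* points, separated by three groups of *light* points.

| Points | Position | Mass of each |
|---|---|---|
| heavy | $-8$ | $1$ |
| light, $1\le i\le N$ | $-4+\frac34(2i-1)\delta+\frac{\gamma}{2\delta}(a_i-a_{i-1})$ | $\delta$ |
| heavy | $0$ | $\frac12-\eta$ |
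| light, $1\le l\le 2N$ | $\frac12(2l-1)\delta-\frac{\gamma}{\delta}(c_l-c_{l-1})$ | $\delta/2$ |
| heavy | $2\eta$ | $\frac12-\eta$ |
| light, $1\le j\le N$ | $4+\frac34(2j-1)\delta+\frac{\gamma}{2\delta}(b_j-b_{j-1})$ | $\delta$ |
| heavy | $8$ | $1-\eta$ |

Each term that involves $\gamma$ has absolute value at most $\delta/4$. Hence the points are listed in strictly increasing order.

We first determine the shape of an optimal quantizer with interval cells. The partition into three intervals of mass $1$, with reproduction values $-8$, $0$, and $8$, costs at most $10\eta$. This gives the first and third of the following facts.

1. *No cell contains one of $\pm8$ together with another heavy point.* Such a cell has distortion more than $3.9$, while the entropy term is always at least $-3\ln3>-3.3$.

2. *Every cell contains a heavy point.* A cell without one has mass $M\le\eta$. Merge it into a cell that has a heavy point, keeping the reproduction value of the latter. The distortion grows by at most $16M$. The entropy term falls by at least $M\ln(0.49/\eta)>17M$, which contradicts optimality.

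3. *There are not four cells.* By the first two facts, their masses would be within $3\eta$ of $1,\frac12,\frac12,1$. The entropy term would then exceed $0.6$.

So there are three cells, and the middle one contains both $0$ and $2\eta$. The boundaries are at cumulative masses $1+s$ and $2+t$, where $s=i\delta$ and $t=j\delta$ for some $0\le i,j\le N$.

We now compute the cost of any partition of this form. Let $\Gamma(u)$ be the integral over $[0,u]$ of the quantile function of the source. A cell between cumulative masses $u$ and $v$, reproduced at a median, has distortion

$$\Gamma(u)+\Gamma(v)-2\Gamma\!\left(\frac{u+v}{2}\right).$$

Summing the positions in the table gives

$$\begin{aligned}2\Gamma(1+s)-2\Gamma(1)&=-8s+\tfrac32s^2+\gamma(a_i-a_0),\\2\Gamma(2+t)-2\Gamma(2)&=8t+\tfrac32t^2+\gamma(b_j-b_0),\\2\Gamma\!\left(\tfrac{3+s+t}{2}\right)-2\Gamma\!\left(\tfrac32\right)&=\tfrac12(s+t)^2-\gamma(c_{i+j}-c_0).\end{aligned}$$

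The outer cells have medians $-8$ and $8$. Up to constants, their terms $-2\Gamma(\frac{1+s}2)$ and $-2\Gamma(\frac{5+t}2)$ therefore equal $8s$ and $-8t$. The total distortion is thus a constant plus

$$s^2+t^2-st+\gamma(a_i+b_j+c_{i+j}).$$

The three masses are $1+s$, $1+t-s$, and $1-t$. For $|v|\le\frac12$, Taylor's theorem shows that $-(1+v)\ln(1+v)$ differs from $-v-v^2/2$ by at most $\frac23|v|^3$. The entropy term is hence $-s^2-t^2+st$, with an error of at most $2\eta^3<\gamma/2$.

The quadratic terms cancel. The cost is a constant plus $\gamma(a_i+b_j+c_{i+j})$, with an error smaller than $\gamma/2$. Since $a_i+b_j+c_{i+j}$ is an integer, an optimal pair of boundaries minimizes it. ∎

## 5. APPLICATIONS

We give four consequences of Theorems 1 and 2, in the same model of computation. In the last two, the points may be unsorted and may coincide. We sort them and merge equal points. This loses nothing, because the reassignment in Lemma 1 sends equal points to the same cell.

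*Application I.* Suppose that the quantizer may have at most $k$ cells. By Lemma 1, we need a minimum weight path with at most $k$ links. Let $F_r(j)$ be the minimum weight of a path from $0$ to $j$ with at most $r$ links. Then $F_r(0)=0$, and for $j>0$,

$$F_1(j)=w(0,j),\qquad F_{r+1}(j)=\min_{i<j}\ \bigl(F_r(i)+w(i,j)\bigr).$$

Each round searches every block once. For squared error the total time is $O(kn\log^3n)$, in place of the $O(kn^2)$ time of the direct dynamic program.

*Application II.* Suppose that a rate $R>0$ is given instead of $\lambda$, and that time-sharing between quantizers is allowed, so that distortions and entropies are averaged. Consider squared error, let $D_0$ be the variance of the source, and let $0<\varepsilon\le\frac12$. In $O(n\log^3n\,\log(1/\varepsilon))$ time we can find a mixture of at most two quantizers whose entropy is at most $R$ and whose distortion is within $\varepsilon D_0$ of the best possible.

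If the partition into single points has entropy at most $R$, we return it. Otherwise we maintain $\lambda_1<\lambda_2$ and quantizers $Q_1,Q_2$, optimal for these values, with $H(Q_1)>R\ge H(Q_2)$. Initially $\lambda_1=0$ and $\lambda_2=D_0/R$. Comparison with the one-cell quantizer shows that $H(Q_2)\le R$. We bisect until $(\lambda_2-\lambda_1)R\le\varepsilon D_0$.

Mix $Q_1$ and $Q_2$ with weights $\theta$ and $1-\theta$ chosen so that the entropy is $R$. Let $\bar D$ be the resulting distortion. Any mixture with entropy at most $R$ and distortion $D$ satisfies $D\ge D(Q_r)+\lambda_r(H(Q_r)-R)$ for $r=1,2$. Averaging these two inequalities gives

$$D\ge\bar D-(\lambda_2-\lambda_1)(1-\theta)\bigl(R-H(Q_2)\bigr)\ge\bar D-\varepsilon D_0 .$$

We make no claim about the best single quantizer of entropy at most $R$, which need not be optimal for any $\lambda$.

*Application III.* Let $Y$ be a binary random variable, and let $X$ take $n$ values, with all joint probabilities positive. Given $\beta>0$, the deterministic information bottleneck [18] asks for a function $Z$ of $X$ that minimizes $H(Z)-\beta I(Z;Y)$. This is also the Lagrangian form of entropy-constrained quantization of a binary-input channel [15].

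Take $x_t=\Pr(Y=1\mid X=t)$ and $f(y)=y\ln y+(1-y)\ln(1-y)$. The distortion is then $I(X;Y)-I(Z;Y)$, and $V(y)=y(1-y)$. Theorem 2 with $\lambda=1/\beta$ gives a global optimum in $O(n\log^5n)$ expected time.

*Application IV.* Given $n$ real observations, consider fitting a mixture of Gaussians with a known common variance $\sigma^2$ by maximum classification likelihood. That is, we choose the number of components, their means $y_C$, their proportions $\pi_C$, and an assignment $C(t)$ of the observations, so as to maximize

$$\sum_{t=1}^n\left(\ln\pi_{C(t)}-\frac{(x_t-y_{C(t)})^2}{2\sigma^2}\right).$$

Dynamic programs for problems of this kind, with quadratic dependence on $n$, appear in [16]. For a fixed assignment the best proportions are the cell frequencies, and the sum is then $-n(H+D/(2\sigma^2))$. Theorem 1 with $\lambda=2\sigma^2$ gives a global maximum in $O(n\log^3n)$ time.
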